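# The Minimax Rate of Structured Shape Estimation Is a Slice Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the shape matrix of a $p$-dimensional elliptical distribution can be estimated from $n$ samples when it lies in an affine family $B_0+\mathcal L$. The loss is affine invariant, and $n$ may be polylogarithmic in $p$. For every space $\mathcal L$, the minimax risk at the least favorable offset $B_0$ is governed by a weighted slice rank of $\mathcal L$. This quantity can be smaller than the classical parameter count by a power of $p$. Our upper and lower bounds match up to constants when the condition number $\kappa$ is bounded, and up to a single factor $\log\kappa$ in general. The upper bound is attained by a polynomial time estimator that uses only the directions of the samples. As special cases we obtain the rates for Toeplitz matrices and for every sparsity pattern.

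## I. Introduction

Adaptive filters and detectors whiten their input with an estimated covariance matrix, so a basic design question is how much training data they need. For unstructured Gaussian data, Reed, Mallett and Brennan [2] showed that about $2p$ samples keep the loss in signal to interference plus noise ratio (SINR) within 3 dB. Often far fewer samples are available, the data are heavy tailed, and the covariance is badly conditioned.

The usual remedy for scarce data is prior structure, such as a Toeplitz, banded or general linear model [3]. The usual remedy for heavy tails is Tyler's M-estimator [4]. Soloveychik and Wiesel [1] combined the two in a convex program, COCA, and proved that it is consistent for any convex structure. Their motivation was that structure should permit accurate estimation from few samples. Their guarantee, however, is asymptotic in $n$. Their benchmark, the Cramér–Rao bound (CRB), does not cover biased estimators, and COCA falls below it for small $n$ in their simulations. This leaves open what a given structure is worth when $n\ll p$, and whether a tractable robust estimator can realize that worth.

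In this paper we address both questions. For a space $\mathcal L$ of symmetric matrices, define

$$
r_{\mathcal L}(n)=\min_{\mathcal W\subseteq\mathbb R^p}\Big\{\operatorname{codim}\mathcal W+\frac{\dim \mathcal L|_{\mathcal W}}{n}\Big\}. \tag{1}
$$

Here $\mathcal W$ ranges over subspaces, and $\mathcal L|_{\mathcal W}$ consists of the restrictions to $\mathcal W$ of the quadratic forms in $\mathcal L$. The formula describes a strategy: abandon some directions at a cost of one each, and estimate the remaining parameters at a cost of $1/n$ each. We prove that nothing does substantially better. The minimax risk $\mathcal R_n$ over $B_0+\mathcal L$ satisfies

$$
c\,r_{\mathcal L}(n)\ \le\ \sup_{B_0}\mathcal R_n\ \le\ C\,r_{\mathcal L}(n/\log\kappa).
$$

The quantity (1) is a weighted form of Tao's slice rank [7]. Computing slice rank is NP-hard [20], but our estimator attains the upper bound in polynomial time without finding $\mathcal W$.

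The paper is organized as follows. We formulate the problem, derive the lower bound and review existing solutions. We then introduce the estimator, state its guarantees, and discuss complexity and examples. The longer proofs are in the Appendix.

We write $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $|A|$ for the determinant. For $A\succ0$ we put $\|X\|_A=\|A^{-1/2}XA^{-1/2}\|_F$. Thus $A\succeq A'/a$ implies $\|X\|_A\le a\|X\|_{A'}$. For symmetric $X$ and an orthogonal projector $P$,

$$
\|X\|_F^2\le\|PXP\|_F^2+2\operatorname{Tr}\big((I-P)X^2\big). \tag{2}
$$

Throughout, $p\ge2$ and $\kappa\ge3$. Positive constants $c,C$ may change from line to line and depend at most on the failure probability $\eta$.

## II. Model and Problem Formulation

### A. Distribution

We observe

$$
x_i=\xi_i\,\Theta_0^{1/2}z_i,\qquad i=1,\dots,n,
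$$

where $\Theta_0\succ0$, the $z_i$ are independent $\mathcal N(0,I)$ vectors, and the $\xi_i>0$ are arbitrary and may depend on the $z_i$. This covers the generalized elliptical distributions of [1]. The shape $\Theta_0$ is identifiable only up to scale.

We work with real data. A circular complex vector is a real vector of dimension $2p$ whose shape depends linearly on the complex shape, so our upper bounds apply to it too.

### B. Structure

Let $\mathcal L\neq\{0\}$ be a space of symmetric matrices with basis $B_1,\dots,B_k$. For a known offset $B_0\succ0$, set

$$
\mathcal S(B_0,\kappa)=\big\{\Theta\in B_0+\mathcal L:\ \Theta\succ0,\ \operatorname{cond}(B_0^{-1/2}\Theta B_0^{-1/2})\le\kappa\big\}.
$$

If $B_0\in\mathcal L$, this is a linear model. Our upper bound also applies to any convex structure, with $\mathcal L$ its linear span.

A subspace $\mathcal W$ in (1) decomposes the tensor $(B_1,\dots,B_k)$ into $2\operatorname{codim}\mathcal W$ slices in the matrix modes and $\dim\mathcal L|_{\mathcal W}$ slices in the parameter mode, which explains the name. The function $r_{\mathcal L}$ is invariant under congruence. For real $m>0$ and $a\ge1$,

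$$
\min(1,k/m)\le r_{\mathcal L}(m)\le\min(p,k/m),\qquad r_{\mathcal L}(m)\le r_{\mathcal L}(m/a)\le a\,r_{\mathcal L}(m). \tag{3}
$$

### C. Problem

For an estimate $\hat\Theta\succ0$, let $M=\Theta_0^{1/2}\hat\Theta^{-1}\Theta_0^{1/2}$. We use the loss

$$
\ell(\hat\Theta,\Theta_0)=\min_a\|a\Theta_0-\hat\Theta\|_{\hat\Theta}^2=\min_a\|aM-I\|_F^2=p-\frac{(\operatorname{Tr}M)^2}{\operatorname{Tr}M^2}. \tag{4}
$$

It lies in $[0,p]$ and is invariant under scaling and changes of coordinates.

This loss controls adaptive filtering. If $v$ is a unit steering vector in whitened coordinates, the filter built from $\hat\Theta$ loses the fraction $1-(v^TMv)^2/v^TM^2v=\min_a\|aMv-v\|^2$ of the optimal SINR. The average of this fraction over any orthonormal basis is at most $\ell/p$.

The minimax risk $\mathcal R_n(\mathcal S)$ is the infimum of those $t$ for which some estimator has $\mathbb P(\ell>t)\le\eta$ for all $\Theta_0\in\mathcal S$ and all $\xi_i$. Here $\eta$ is a fixed number smaller than the constant $c_0$ of Theorem 1. Our goal is to determine this risk and attain it efficiently.

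## III. Performance Bounds

The CRB assigns an error of order $1/n$ to each parameter. For small $n$, perturbations of that size in all parameters at once may leave the positive definite cone. We therefore count only perturbations that fit inside it. For $A\succ0$, let $\rho_A(n)$ be the maximum of $\sum_j\|F_j\|_F^2$ over $F_1,\dots,F_k\in A^{-1/2}\mathcal LA^{-1/2}$ subject to

$$
\sum_jF_j^2\preceq I,\qquad \big(\langle F_i,F_j\rangle\big)_{i,j}\preceq \frac1n I. \tag{5}
$$

The second condition is equivalent to $\sum_j\langle F_j,X\rangle^2\le\|X\|_F^2/n$ for all $X$. Programs of this type appear in the theory of linear recovery of Juditsky and Nemirovski [10].

**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. Let $A\succ0$ and $n\ge\log^3p$. For every estimator there is $\Theta_0\in\mathcal S(A,3)$ such that, for Gaussian samples with shape $\Theta_0$,*

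$$
\mathbb P\Big(\ell(\hat\Theta,\Theta_0)\ge c_0\big(\rho_A(n)-1/n\big)\Big)\ge c_0 .
$$

*Proof.* See Appendix A. ∎

The next result identifies the least favorable offset. It is a real, symmetric and weighted variant of Derksen's results on the $G$-stable rank [8, Proposition 4.9 and Theorem 5.2]. We give a direct proof.

**Theorem 2.** *For every $\mathcal L$ and $n$,*

$$
\tfrac18\,r_{\mathcal L}(n)\le\sup_{A\succ0}\rho_A(n)\le2\,r_{\mathcal L}(n).
$$

*Proof.* Let $P$ project onto $A^{1/2}\mathcal W$. The matrices $PF_jP$ lie in a space of dimension $\dim\mathcal L|_{\mathcal W}$. Expanding them in an orthonormal basis of this space and using (5) gives $\sum_j\|PF_jP\|_F^2\le\dim\mathcal L|_{\mathcal W}/n$. Now (2) gives the upper bound.

For the lower bound, put $r=r_{\mathcal L}(n)$, $a=\lceil r/2\rceil\le p$ and $b=\lceil rn/2\rceil\le k$. Write $B(z)=\sum_iz_iB_i$. For invertible contractions $G$ and $R$ of sizes $p$ and $k$, with $R_j$ the rows of $R$, define

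$$
F_j=G\,B(R_j)\,G^T,\qquad E=\sum_j\|F_j\|_F^2 .
$$

Let $P$ project onto a subspace of $\mathbb R^p$ of codimension $a-1$. Let $z_l$ be an orthonormal basis of a subspace of $\mathbb R^k$ of codimension $b-1$. Then $\sum_l\|PB(z_l)P\|_F^2>0$, since otherwise $r\le a-1+(b-1)/n<r$. By compactness, this sum is at least some $\epsilon_0>0$ for all choices of the two subspaces.

The $a$-th smallest singular value of $G$ is at least $|\det G|^{1/a}$. Hence $G^TG\succeq|\det G|^{2/a}P$ for one such $P$, and the analogous statement holds for $R$. It follows that

$$
\frac{E}{|\det G|^{4/a}\,|\det R|^{2/b}}\ge\epsilon_0. \tag{6}
$$

Start from $G=I$, $R=I$ and apply the following moves for as long as possible.

1. If a unit vector $w$ has $\sum_j\|F_jw\|^2\ge8E/r$, replace $G$ by $(I-ww^T/2)G$. This multiplies $E$ by at most $1-6/r$, and the denominator of (6) by at least $2^{-8/r}$.
2. If a unit vector $z$ has $\|\sum_jz_jF_j\|_F^2\ge8E/(rn)$, replace $R$ by $(I-zz^T/2)R$. This multiplies $E$ by at most $1-6/(rn)$, and the denominator by at least $2^{-4/(rn)}$.

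Since $8\log2<6$, each move reduces the ratio (6) by a fixed factor, so the process stops. At that point, rescale the $F_j$ so that $E=r/8$. As neither move applies, (5) holds. Finally, $G$ is an orthogonal matrix times $A^{-1/2}$, where $A=(G^TG)^{-1}$. Thus $\rho_A(n)\ge r/8$. ∎

## IV. Existing Solutions

### A. Tyler's M-estimator

Tyler's estimator ignores structure and requires more samples than dimensions. Its finite sample behavior was established by Franks and Moitra [5] and sharpened as follows.

**Proposition 1** (Lau and Ramachandran [6, Theorem 1.1]). *Let $\varepsilon$ be at most a small absolute constant. Given $N\ge Cd/\varepsilon^2$ elliptical samples in dimension $d$ with shape $\Theta$ of trace $d$, Tyler's estimator $\hat\Theta$ of trace $d$ satisfies $\|\Theta^{1/2}\hat\Theta^{-1}\Theta^{1/2}-I\|_2\le\varepsilon$ with probability at least $1-e^{-c\varepsilon^2N}$.*

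### B. Projection and Covariance Matching

Projecting a sample covariance onto the structure gives errors proportional to $\|\Theta_0\|_2$. For Toeplitz matrices such guarantees hold even when $n\ll p$ [17], but converting them to (4) costs a power of $\kappa$. COCA [1] couples the projection with Tyler's weights and is consistent for fixed $p$. Weighted matching of an unstructured M-estimator is asymptotically efficient [14], but it inherits the requirement $n>p$.

### C. Constrained Likelihood

The structured Tyler likelihood is not convex. It can be optimized locally by majorization [15], and globally under group symmetry [19]. For Gaussian linear models, hill climbing succeeds with high probability once $n$ is about $14p$ [16]. The Toeplitz landscape is studied in [18]. None of these results covers general structures with $n\ll p$.

## V. Recursive Covariance Matching

### A. Definition

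Like COCA, our estimator matches a structured matrix to normalized outer products. We compute the normalization and the matching norm from *earlier* samples, so that each step is a least squares problem. We call the method Recursive Covariance Matching (RCM). Its inputs are $\mathcal L$ and an upper bound $\kappa$ on $\operatorname{cond}(\Theta_0)$.

Let $N=2\lfloor n/10\rfloor$. One *pass* takes a matrix $\Omega\succeq0$, scaled to unit trace, and $2N$ unused samples. It replaces each sample by $y=x/\sqrt{x^T\Omega x}$ and proceeds as follows.

**Initialization.** Minimize over matrices $Z\succeq0$ and self-adjoint operators $0\preceq T\preceq\mathrm{Id}$ on $\mathcal L$:

$$
\operatorname{Tr}Z+\frac{\operatorname{Tr}T}{N}\quad\text{subject to}\quad\|X\|_F^2\le\operatorname{Tr}(ZX^2)+\langle X,TX\rangle\ \ \text{for all }X\in\mathcal L. \tag{7}
$$

This is a semidefinite relaxation of (1). Let $S$ be the average of $yy^T$ over the first $N$ samples, and let $\Pi$ be the orthogonal projection onto $\mathcal L$. Define an estimate, a weight matrix and a quadratic form on $\mathcal L$ by

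$$
\Theta_1=T\Pi S,\qquad A_1=\big(\|\Theta_1\|_2+\kappa\sqrt{\omega p}\big)I,\qquad H_1(X)=N\kappa^{-2}\|X\|_F^2 .
$$

Here $\omega$ is an absolute constant fixed in Appendix B.

**Recursion.** For the remaining samples $y_1,\dots,y_N$, compute

$$
\begin{aligned}
\Theta_{t+1}&=\arg\min_{\Theta\in\mathcal L}\ H_t(\Theta-\Theta_t)+\|\Theta-y_ty_t^T\|_{A_t}^2,\\
H_{t+1}&=H_t+\|\cdot\|_{A_t}^2,\\
A_{t+1}&=\Big[\tfrac12\Big(A_t+\Theta_{t+1}A_t^{-1}\Theta_{t+1}+\omega\sum_jU_jA_t^{-1}U_j\Big)\Big]_\kappa .
\end{aligned} \tag{8}
$$

The $U_j$ form an $H_{t+1}$-orthonormal basis of $\mathcal L$, and the sum does not depend on which basis is used. The operation $[\cdot]_\kappa$ raises all eigenvalues below $1/(2\kappa)$ to that value. The pass returns $\hat\Theta$, where

$$
\hat\Theta^{-1}=\frac2N\sum_{t=N/2+1}^{N}A_t^{-1}.
$$

**The estimator.** Apply Tyler's estimator to the first $d=\min(p,\lfloor\sqrt N\rfloor)$ coordinates of $N$ samples. Run one pass with $\Omega$ proportional to the inverse of this pilot, padded with zeros. Run a second pass with $\Omega$ proportional to the inverse of the first output. The result is $\Theta^{\rm RCM}$. If $p$ is below a constant $p_0(\eta)$, return the pilot instead.

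Without its last term, the update of $A_t$ is Heron's iteration for the square root of $\Theta_{t+1}^2$ in the commuting case. The last term keeps $A_t$ large in directions that are still poorly determined. This is how the estimator abandons directions without searching for $\mathcal W$.

Several ingredients have precedents. Reweighted least squares for covariances goes back to Anderson [3], and semidefinite design of linear estimators is developed in [10]. The log-determinant argument for recursive least squares is classical [11]. Gradual preconditioning at a cost $\log\kappa$ appears in private estimation [12], and down-weighting of high leverage rows appears in [13].

### B. Optimality

Our guarantee allows the structure to be approximate.

**Theorem 3.** *Fix $\eta\in(0,1)$. Let $\operatorname{cond}(\Theta_0)\le\kappa$, and let $\Theta_*\in\mathcal L$ satisfy $0.9\,\Theta_0\preceq\Theta_*\preceq1.1\,\Theta_0$. If $n\ge C\log(\kappa p)\log(p\log\kappa)$, then with probability at least $1-\eta$,*

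$$
\ell(\Theta^{\rm RCM},\Theta_0)\le C\Big(r_{\mathcal L}\big(n/\log\kappa\big)+\|\Theta_*-\Theta_0\|_{\Theta_0}^2\Big).
$$

*Proof.* See Appendices B and C. ∎

Combining the three theorems gives the main result.

**Theorem 4.** *Let $k\ge16$ and $n\ge C\big(\log^3p+\log(\kappa p)\log(p\log\kappa)\big)$. Then*

$$
c\,r_{\mathcal L}(n)\le\sup_{B_0\succ0}\mathcal R_n\big(\mathcal S(B_0,\kappa)\big)\le C\,r_{\mathcal L}(n/\log\kappa)\le C\,r_{\mathcal L}(n)\log\kappa .
$$

*The lower bound holds for Gaussian data and unrestricted computation. The upper bound is attained by RCM for all generalized elliptical data.*

*Proof.* By (3), $r_{\mathcal L}(n)\ge16/n$. Take $B_0$ to be the matrix $A$ constructed in Theorem 2. Then $\rho_A(n)-1/n\ge r_{\mathcal L}(n)/16$, and Theorem 1 gives the lower bound.

For the upper bound, change coordinates so that $B_0=I$ and apply Theorem 3 to $\mathcal L'=\mathcal L+\mathbb RI$. For $m\ge1$ we have $r_{\mathcal L'}(m)\le r_{\mathcal L}(m)+1/m\le2r_{\mathcal L}(m)$. ∎

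When $n\ge Cp$, the factor $\log\kappa$ can be removed. Whitening with Tyler's estimator from half of the data reduces the problem to $\kappa=3$, by Proposition 1.

### C. Returning to the Structure Set

RCM need not satisfy the constraints. If $\Theta_0$ lies in a convex set $\mathcal S$, one convex program restores them. Let $\mathcal C$ be the closed cone generated by $\mathcal S$, and put

$$
\check\Theta=\arg\min_{\Theta\in\mathcal C}\ \operatorname{Tr}(\hat\Theta^{-1}\Theta)-\log|\Theta| .
$$

The rate is preserved in a square root version of the loss.

**Proposition 2.** *The eigenvalues $\mu_i$ of $\check\Theta^{-1}\Theta_0$ satisfy $\min_{a\ge0}\sum_i(\sqrt{a\mu_i}-1)^2\le9\,\ell(\hat\Theta,\Theta_0)$.*

*Proof.* Assume $\hat\Theta=I$ and scale $\Theta_0$ so that $\|\Theta_0-I\|_F^2=\ell$. Let $X=\check\Theta^{1/2}$ and $Y=\Theta_0^{1/2}$. The optimality condition $\langle I-X^{-2},Y^2-X^2\rangle\ge0$ rearranges to

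$$
\|X^{-1}Y-X\|_F^2\le\|Y-I\|_F^2\le\ell .
$$

Consider the diagonal entries in an eigenbasis of $X$. For $x,y>0$ we have $|x-1|\le|x-\sqrt y|+|\sqrt y-1|\le|y/x-x|+|y-1|$. Hence $\|X-I\|_F\le2\sqrt\ell$ and $\|X^{-1}Y-I\|_F\le3\sqrt\ell$. The singular values of $X^{-1}Y$ are $\sqrt{\mu_i}$, so Mirsky's inequality completes the proof. ∎

## VI. Computational Complexity

Program (7) does not depend on the data. Its matrix inequalities have sizes $p$ and $k$, and $Z=2I$, $T=\mathrm{Id}/2$ is strictly feasible. Any feasible point within $1/N$ of the optimum suffices, so interior point methods solve it in polynomial time.

Each step of (8) takes $O(kp^3+k^2p^2)$ arithmetic operations and one symmetric eigendecomposition. The pilot is needed only to relative accuracy $1/n$. With high probability, Tyler's iteration reaches this in $O(d\log\kappa+\log n)$ steps [6, Theorem 1.2]. The total arithmetic cost is polynomial in $p$, $n$ and $\log\kappa$.

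## VII. Examples

Assume the sample size condition of Theorem 4. In the first two examples $B_0=I$ is already least favorable up to a constant, so no supremum over offsets is needed.

### A. Toeplitz Matrices

Here $k=p$. The matrix with ones on the two $j$-th off-diagonals has spectral norm at most $2$ and squared Frobenius norm $2(p-j)$. The resulting orthonormal basis satisfies $\sum_jE_j^2\preceq(3+2\log p)I$, so $\rho_I(n)=p/n$. The risk therefore lies between $cp/n$ and $Cp\log\kappa/n$. A number of samples polylogarithmic in $\kappa p$ gives a small average SINR loss.

### B. Sparsity Patterns

Let the off-diagonal entries be supported on the edges of a graph $\mathcal G$. We claim that $r_{\mathcal L}(n)$ and $\rho_I(n)$ are both of the order of

$$
\min_{\mathcal U}\Big\{|\mathcal U|+\frac{p+e(\mathcal G-\mathcal U)}{n}\Big\}, \tag{9}
$$

where $\mathcal U$ ranges over vertex sets and $e$ counts edges.

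Coordinate subspaces show that $r_{\mathcal L}(n)$ is at most (9). For the converse, take a maximal subgraph with all degrees at most $n$, and let it have $e'$ edges. The basis matrices of these edges and of the diagonal, scaled to norm $n^{-1/2}$, satisfy (5). Thus $\rho_I(n)\ge(p+e')/n$. Let $\mathcal U$ be the set of vertices of degree $n$ in the subgraph. Then $|\mathcal U|\le2e'/n$, and maximality gives $e(\mathcal G-\mathcal U)\le e'$. So (9) is at most $3\rho_I(n)\le6r_{\mathcal L}(n)$, which proves the claim.

For bandwidth $b\le n/2$, the rate is $(b+1)p/n$. As a contrasting example, let $u$ channels be correlated with all the others, with no further edges. For $u=n=\lfloor\sqrt p\rfloor$, the parameter count $k/n$ is at least $p/2$, while (9) is $O(\sqrt p)$.

### C. Direction of Arrival

For a uniform linear array, the outer products of the steering vectors are Hermitian Toeplitz. Their span has dimension at most $2p-1$, however fine the grid. Theorem 3 gives the bound $Cp\log\kappa/n$, and Proposition 2 returns an estimate with nonnegative source powers.

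## VIII. Conclusion

We have shown that the worst case difficulty of a structure is given by its weighted slice rank, down to polylogarithmic sample sizes. Elliptical tails and polynomial running time together cost at most a factor of order $\log\kappa$.

Two questions remain. We do not know whether this factor is necessary when $n\ll p$. Also, for a particular offset or a smaller convex set, the risk may lie below $r_{\mathcal L}(n)$, and we do not claim that RCM adapts to every such case.

## Appendix

### A. Proof of Theorem 1

Change coordinates so that $A=I$, and let the $F_j$ attain $\rho=\rho_I(n)$. We may assume $\rho>1/n$. Write $X^\circ=X-(\operatorname{Tr}X/p)I$. Orthogonal recombination of the $F_j$ preserves (5), so we may take the $F_j^\circ$ mutually orthogonal. By (5),

$$
\gamma_j:=\|F_j^\circ\|_F^2\le1/n,\qquad\gamma:=\sum_j\gamma_j\ge\rho-1/n .
$$

Discard the indices with $\gamma_j=0$.

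*The prior.* Let $X_g=\sum_jg_jF_j$ with $g$ standard normal. Bandeira, Boedihardjo and van Handel [9, Theorem 1.2 and (1.11)] proved that

$$
\mathbb E\|X_g\|_2\le C\big(\sigma+v\log^{3/2}p\big),
$$

where $\sigma^2=\|\sum_jF_j^2\|_2$ and $v^2$ is the spectral norm of the Gram matrix of the $F_j$. By (5) and $n\ge\log^3p$, this expectation is bounded. Hence, for an absolute $C_1$, the compact set

$$
\mathcal K=\Big\{g:\ \|X_g\|_2\le C_1,\ \sum_j\gamma_jg_j^2\le C_1\gamma\Big\}
$$

has probability at least $0.9$. For $g\in\mathcal K$, put $\Theta_g=I+\varepsilon X_g^\circ$, where $\varepsilon\le1/(4C_1)$ is a small absolute constant. This matrix has trace $p$ and spectrum in $[1/2,3/2]$. It is a positive multiple of a member of $\mathcal S(I,3)$. Draw the samples from $\mathcal N(0,\Theta_g)$.

*Reduction to Euclidean error.* Let $\Theta,\Theta'$ be two such matrices, and let $\ell,\ell'$ be the losses of $\hat\Theta$ against them. By (4),

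$$
\sqrt\ell\ge\tfrac12\min_a\|a\hat\Theta^{-1}-\Theta^{-1}\|_F\ge\tfrac13\sqrt p\,\sin\angle(\hat\Theta^{-1},\Theta^{-1}).
$$

The sine of the angle between lines obeys the triangle inequality. So $\|a\Theta'^{-1}-\Theta^{-1}\|_F\le6(\sqrt\ell+\sqrt{\ell'})$ for some $a$. Multiplying by $\Theta'$ on the left and $\Theta$ on the right gives $\|a\Theta-\Theta'\|_F\le14(\sqrt\ell+\sqrt{\ell'})$. Taking traces gives $|a-1|\sqrt p\le\|a\Theta-\Theta'\|_F$. Therefore $\|\Theta-\Theta'\|_F^2\le C(\ell+\ell')$.

Let $\hat g\in\mathcal K$ minimize $\ell(\hat\Theta,\Theta_{\hat g})$, and put $D=\sum_j\gamma_j(\hat g_j-g_j)^2$. On $\mathcal K$ we have

$$
D\le C\,\ell(\hat\Theta,\Theta_g),\qquad D\le4C_1\gamma .
$$

*Assouad's argument.* Let $g^{(j)}$ be $g$ with its $j$-th sign reversed. The event that $g,g^{(j)}\in\mathcal K$ and $1/2\le|g_j|\le2$ is invariant under this reversal. Its probability is at least $0.57-0.2>1/3$. On this event, the Kullback–Leibler divergence between the two sample distributions is at most

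$$
Cn\|\Theta_g-\Theta_{g^{(j)}}\|_F^2\le C\varepsilon^2 .
$$

For small $\varepsilon$, their total variation distance is at most $1/2$. Averaged over the pair, $\hat g_jg_j\le0$ then has probability at least $1/4$. Thus $\mathbb E[(\hat g_j-g_j)^2\mathbf 1_{\mathcal K}]\ge1/48$, and $\mathbb E[D\mathbf 1_{\mathcal K}]\ge\gamma/48$.

Since $D\le4C_1\gamma$, we obtain $\mathbb P(g\in\mathcal K,\ D\ge\gamma/96)\ge1/(384C_1)$. The assertion therefore holds for some fixed $g\in\mathcal K$. ∎

### B. Analysis of One Pass

Let $K\ge1$ be the absolute constant of Lemma 2 below. Set $\omega=320K$ and $r=r_{\mathcal L}(N/\log\kappa)$. By (3), $r\ge1/N$.

**Lemma 1.** *Let the vectors $y$ be i.i.d., and let $\Sigma=\mathbb Eyy^T$ have spectrum in $[1/(2\kappa),2\kappa]$. Suppose that for some $\nu\le1/80$ and all symmetric $F$,*

$$
\operatorname{Var}(y^TFy)\le K\operatorname{Tr}(F\Sigma F\Sigma)+\nu\,(\operatorname{Tr}F\Sigma)^2. \tag{10}
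$$

*Let $\Theta_*\in\mathcal L$, and suppose that $\delta=\Sigma^{-1/2}\Theta_*\Sigma^{-1/2}-I$ has $\|\delta\|_2\le1/7$. If $N\ge C\log(\kappa p)\log(p\log\kappa)$, then*

$$
\mathbb E\|\Sigma-\hat\Theta\|_{\hat\Theta}^2\le C\mathcal E,\qquad\mathcal E:=r+\|\delta\|_F^2+\nu p\min(1,r).
$$

We need one elementary inequality. Let $M=A^{-1/2}\Sigma A^{-1/2}$, and let $\Delta$ and $Y$ be symmetric. For a matrix $\Delta'$ orthogonally similar to $\Delta$,

$$
\|\Sigma^{1/2}\Delta\Sigma^{1/2}\|_A=\|M^{1/2}\Delta'M^{1/2}\|_F\le\|M\Delta'\|_F\le\|Y\|_2\|\Delta\|_F+\|\Delta\|_2\|M-Y\|_F. \tag{11}
$$

*Proof of Lemma 1.* At time $t$, write $\tilde X=A_t^{-1/2}XA_t^{-1/2}$ and $\tilde y=A_t^{-1/2}y_t$. Let $\mathbb E_t$ denote expectation given the samples before $y_t$. Put

$$
M_t=\tilde\Sigma,\qquad F_j=\tilde U_j,\qquad V=\sum_jF_j^2,\qquad g_t=\operatorname{Tr}V,\qquad\Gamma X=\sum_j\langle F_j,X\rangle F_j .
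$$

None of these depends on $y_t$. The normal equations for (8) read

$$
\tilde\Theta_{t+1}=\tilde\Theta_t+\Gamma(\tilde y\tilde y^T-\tilde\Theta_t).
$$

We track the errors

$$
e_t=\|\Theta_t-\Sigma\|_{A_t}^2,\qquad e_t'=\|\Theta_{t+1}-\Sigma\|_{A_t}^2,\qquad l_t=\|M_t-I\|_F^2
$$

and the potentials

$$
\Phi_t=H_t(\Theta_t-\Theta_*),\qquad\Psi_t=\operatorname{Tr}M_t-\log|M_t|-p\ge0 .
$$

*Step 1: Invariants.* For every $t$,

$$
\|\tilde\Theta_t\|_2\le2,\qquad V\preceq\frac4\omega I,\qquad H_t\ge\frac14\|\cdot\|_{A_t}^2,\qquad0\preceq\Gamma\preceq\mathrm{Id}. \tag{12}
$$

Indeed, (8) gives $A_{t+1}\succeq A_t/2$. Hence $H_{t+1}\ge\|\cdot\|_{A_t}^2\ge\frac14\|\cdot\|_{A_{t+1}}^2$, which proves the last two claims. It also follows that

$$
\Theta_{t+1}A_{t+1}^{-1}\Theta_{t+1}+\omega\sum_jU_jA_{t+1}^{-1}U_j\preceq2\Big(\Theta_{t+1}A_t^{-1}\Theta_{t+1}+\omega\sum_jU_jA_t^{-1}U_j\Big)\preceq4A_{t+1}.
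$$

Passing to an orthonormal basis for the larger form $H_{t+2}$ can only decrease the sum on the left, as simultaneous diagonalization shows. This proves the first two claims at time $t+1$. At $t=1$ the claims follow from the initialization, because a Frobenius orthonormal family of symmetric matrices has $\sum_jE_j^2\preceq pI$.

*Step 2: The slice rank bound.* Let $\mathcal W$ attain $r$, and put $u=\operatorname{codim}\mathcal W$ and $k'=\dim\mathcal L|_{\mathcal W}$. Let $P_t$ project onto $A_t^{1/2}\mathcal W$, and define the form $J_t(X)=\|P_t\tilde XP_t\|_F^2$ on $\mathcal L$. Identify forms with their matrices in a fixed basis. By (2) and (12),

$$
g_t\le u+\operatorname{Tr}(H_{t+1}^{-1}J_t).
$$

Set $G_t=H_1+\sum_{s<t}J_s$, so that $G_t\preceq H_t$. Concavity of the log-determinant gives

$$
\operatorname{Tr}(H_{t+1}^{-1}J_t)\le\operatorname{Tr}(G_{t+1}^{-1}J_t)\le\log|G_{t+1}|-\log|G_t| .
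$$

Every $J_t$ vanishes on the fixed space $\{X:X|_{\mathcal W}=0\}$, so $\sum_tJ_t$ has rank at most $k'$. Since $A_t\succeq I/(2\kappa)$, we also have $\sum_tJ_t\preceq4\kappa^4H_1$. Therefore, for every realization,

$$
\sum_{t=1}^Ng_t\le Nu+k'\log(1+4\kappa^4)\le6Nr. \tag{13}
$$

*Step 3: The initial error.* Let $P$ project onto $\mathcal W$. By (2), the choice $Z=2(I-P)$ and $\langle X,TX\rangle=\|PXP\|_F^2$ is feasible in (7), with value at most $2r$. So the pair used by the algorithm has value at most $3r$. Decompose

$$
\Theta_1-\Theta_*=(T-\mathrm{Id})\Theta_*+T\Pi(\Sigma-\Theta_*)+T\Pi(S-\Sigma).
$$

Since $(\mathrm{Id}-T)^2\preceq\mathrm{Id}-T$, the first term has squared norm at most $\|\Theta_*\|_2^2\operatorname{Tr}Z$. The second has squared norm at most $4\kappa^2\|\delta\|_F^2$. By (10), the third has mean squared norm at most $4\kappa^2(K\operatorname{Tr}T+\nu p)/N$. Hence $\mathbb E\Phi_1\le CN\mathcal E$.

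*Step 4: The least squares error.* The conditional mean $\bar\Theta=\mathbb E_t\Theta_{t+1}$ minimizes

$$
f(\Theta)=H_t(\Theta-\Theta_t)+\|\Theta-\Sigma\|_{A_t}^2
$$

over $\mathcal L$. Thus $H_{t+1}(\bar\Theta-\Theta_*)=f(\Theta_*)-f(\bar\Theta)$. The third claim in (12) gives $f(\bar\Theta)\ge e_t/5$, and clearly $f(\bar\Theta)\le f(\Theta_t)=e_t$. Put

$$
\sigma_t=\mathbb E_tH_{t+1}(\Theta_{t+1}-\bar\Theta)=\sum_j\operatorname{Var}_t(\tilde y^TF_j\tilde y).
$$

Then

$$
\mathbb E_t\Phi_{t+1}\le\Phi_t+\|\Theta_*-\Sigma\|_{A_t}^2-\frac{e_t}5+\sigma_t,\qquad\mathbb E_te_t'\le e_t+\sigma_t. \tag{14}
$$

We have no useful bound on $\|M_t\|_2$, but the bound on $V$ makes one unnecessary. Split $M_t=\tilde\Theta_t+(M_t-\tilde\Theta_t)$, and use (10), (12) and $\|\Gamma\|\le\min(1,g_t)$:

$$
\begin{aligned}
\sigma_t&\le K\operatorname{Tr}(M_t^2V)+\nu\langle M_t,\Gamma M_t\rangle\\
&\le8Kg_t+8\nu p\min(1,g_t)+(8K/\omega+2\nu)\,e_t .
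\end{aligned}
$$

The coefficient of $e_t$ is at most $1/20$. By (11) with $Y=\tilde\Theta_t$,

$$
\|\Theta_*-\Sigma\|_{A_t}^2\le8\|\delta\|_F^2+e_t/20 .
$$

So a net term $-e_t/10$ remains in the first inequality of (14). Summing over $t$ and using (13) and Step 3, we obtain

$$
\max_{t\le N+1}\mathbb E\Phi_t+\sum_{t=1}^N\mathbb E(e_t+e_t')\le CN\mathcal E. \tag{15}
$$

*Step 5: The weights approach $\Sigma$.* The operation $[\cdot]_\kappa$ does not increase $\Psi$, because $a\mapsto s/a+\log a$ decreases for $a\le s$ and $\Sigma\succeq I/(2\kappa)$. Before this operation, the whitened new weight is $Y+\omega V/2$, where $Y=(I+\tilde\Theta_{t+1}^2)/2\succeq I/2$. Monotonicity of the inverse and concavity of the log-determinant give

$$
\Psi_{t+1}-\Psi_t\le\operatorname{Tr}\big(M_t(Y^{-1}-I)\big)+\log|Y|+\omega g_t .
$$

Let $b_i$ be the eigenvalues of $\tilde\Theta_{t+1}$, and let $m_i>0$ be the diagonal entries of $M_t$ in the corresponding eigenbasis. Define

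$$
h(b)=\frac{1-b^2}{1+b^2},\qquad\varphi(b)=\log\frac{1+b^2}2+b\,h(b).
$$

The preceding bound becomes

$$
\Psi_{t+1}-\Psi_t\le\sum_i\varphi(|b_i|)+\sum_i(m_i-|b_i|)\,h(b_i)+\omega g_t .
$$

We have $\varphi(1)=0$ and

$$
\varphi'(b)=(1-b)\,\frac{1+3b-b^2+b^3}{(1+b^2)^2}.
$$

The fraction is positive for $b\ge0$ and at least $1/4$ on $[0,3]$. With $v_i=\min(|b_i|,3)-1$, we therefore have $\varphi(|b_i|)\le-v_i^2/8$. Also $|h(b_i)|\le2|v_i|$ and $\sum_i(m_i-|b_i|)^2\le e_t'$. Hence

$$
\Psi_{t+1}-\Psi_t\le-\|v\|^2/16+16e_t'+\omega g_t .
$$

Let $\mu_i$ be the eigenvalues of $M_t$, ordered like the $b_i$. The Hoffman–Wielandt inequality gives $\sum_i(\mu_i-b_i)^2\le e_t'$. Together with $\|\tilde\Theta_t\|_2\le2$, it also gives $\sum_i(\mu_i-3)_+^2\le e_t$. Thus $\sqrt{l_t}\le\|v\|+\sqrt{e_t'}+\sqrt{e_t}$, and

$$
\Psi_{t+1}\le\Psi_t-l_t/48+s_t,\qquad s_t:=e_t+17e_t'+\omega g_t. \tag{16}
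$$

By (13) and (15), $\sum_t\mathbb Es_t\le CN\mathcal E$.

*Step 6: Forgetting the initial weight.* Since $\mathcal E\le3p$ and $H_t\ge H_1$, (15) gives $\mathbb E\|\Theta_t\|_2^2\le C\kappa^2p$. Moreover, $\sum_jU_j^2\preceq\kappa^2pI$. By (8),

$$
\|A_{t+1}\|_2\le1+\tfrac12\|A_t\|_2+\kappa\big(\|\Theta_{t+1}\|_2^2+\omega\kappa^2p\big).
$$

So $\mathbb E\|A_t\|_2\le C\kappa^3p$, and $\mathbb E\operatorname{Tr}M_t^{-1}\le e^\Lambda$ with $\Lambda=C\log(\kappa p)\ge1$.

For $\mu\ge1/2$ we have $\mu-1-\log\mu\le(\mu-1)^2$. For $\mu<1/2$ we have

$$
\mu-1-\log\mu\le\Lambda+e^{-\Lambda}/\mu\le4\Lambda(\mu-1)^2+e^{-\Lambda}/\mu .
$$

Hence $\mathbb E\Psi_t\le4\Lambda\,\mathbb El_t+1$. Substituting this in (16),

$$
\mathbb E\Psi_{t+1}-1\le\Big(1-\frac1{192\Lambda}\Big)(\mathbb E\Psi_t-1)+\mathbb Es_t .
$$

Since $M_1\preceq I$, we have $\mathbb E\Psi_1\le4\Lambda p+1$. The assumption on $N$ now gives $\mathbb E\Psi_{N/2+1}\le2+CN\mathcal E\le C'N\mathcal E$. Summing (16) over $t>N/2$ yields $\sum_{t>N/2}\mathbb El_t\le CN\mathcal E$. Finally, $\|\Sigma-A\|_A^2=\|\Sigma^{1/2}A^{-1}\Sigma^{1/2}-I\|_F^2$ is convex in $A^{-1}$, so Jensen's inequality completes the proof. ∎

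### C. Proof of Theorem 3

For a fixed $\Omega$, scale $\Theta_0$ so that $Q=\Theta_0^{1/2}\Omega\Theta_0^{1/2}$ has unit trace, and scale $\Theta_*$ with it. Put $\beta=\|Q-I/p\|_F\le\|Q\|_F$.

**Lemma 2.** *Suppose $\|Q\|_F\le1/20$, and let $y=x/\sqrt{x^T\Omega x}$. Then $0.85\,\Theta_0\preceq\Sigma\preceq\frac{10}9\Theta_0$, and $\|\Sigma-a\Theta_0\|_{\Theta_0}\le3\beta$ for some $a\in[0.85,10/9]$. Moreover, (10) holds with an absolute $K$ and $\nu=K\|Q\|_F^2$.*

*Proof.* We have $y=\Theta_0^{1/2}z/\sqrt q$, where $q=z^TQz$. The eigenvalues $q_i$ of $Q$ lie in $[0,1/20]$ and sum to one. By concavity of the logarithm,

$$
\mathbb Ee^{-sq}=\prod_i(1+2sq_i)^{-1/2}\le(1+s/10)^{-10}.
$$

Integrating against powers of $s$ gives $\mathbb Eq^{-1}\le10/9$ and $\mathbb Eq^{-8}\le C$. Computing in an eigenbasis of $Q$, we find $\mathbb E[zz^T/q]=\phi(Q)$, where

$$
\phi(\lambda)=\int_0^\infty\frac{\mathbb Ee^{-sq}}{1+2s\lambda}\,ds .
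$$

Here $1\le\phi(0)\le10/9$ and $-3\le\phi'\le0$. This proves the claims about $\Sigma$, with $a=\phi(1/p)$.

Let $G=\Theta_0^{1/2}F\Theta_0^{1/2}$. The Gaussian Poincaré inequality, Hölder's inequality and the equivalence of moments of Gaussian quadratic forms give

$$
\operatorname{Var}\frac{z^TGz}q\le8\,\mathbb E\frac{\|Gz\|^2}{q^2}+8\,\mathbb E\frac{(z^TGz)^2\|Qz\|^2}{q^4}\le C\|G\|_F^2+C\|Q\|_F^2(\operatorname{Tr}G)^2 .
$$

Finally, $\|G\|_F^2\le2\operatorname{Tr}(F\Sigma F\Sigma)$ and $|a\operatorname{Tr}G-\operatorname{Tr}F\Sigma|\le\|G\|_F$. These give (10). ∎

*One pass.* Write $\Delta_*=\|\Theta_*-\Theta_0\|_{\Theta_0}$. Since $\operatorname{Tr}\Omega=\operatorname{Tr}\Omega\Theta_0=1$, the spectrum of $\Theta_0$ lies in $[1/\kappa,\kappa]$. Suppose that $\|Q\|_F$ is below a small absolute constant. By Lemma 2, Lemma 1 applies with comparison matrix $a\Theta_*$, and $\|\delta\|_F\le C(\Delta_*+\beta)$. We pass from $\Sigma$ to $a\Theta_0$ using (11) with $A=\hat\Theta$ and $Y=I$. This gives

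$$
\mathbb E\big[\ell(\hat\Theta,\Theta_0)\,\big|\,\Omega\big]\le C\big(r+\Delta_*^2+\beta^2+p\|Q\|_F^2\min(1,r)\big). \tag{17}
$$

*The pilot.* Apply Proposition 1 with $\varepsilon^2=Cd/N$, where $C$ makes the failure probability at most $\eta/3$. This is permitted because $d\le\sqrt N$ and $N$ exceeds a large constant. We may also assume $N\ge p_0^2$.

If $p<p_0$, then $d=p$, and the pilot has loss at most $p\varepsilon^2\le C/N\le Cr$. This proves the theorem in that case.

Otherwise $d\ge p_0$. In the first pass, the $d$ nonzero eigenvalues of $Q$ are within $4\varepsilon/d$ of $1/d$, so $\|Q\|_F^2\le3/d$. If $d=p$, then $\beta^2\le C/N$. If $d<p$, then $p^2>N$ and $\beta\le1$. In both cases, $\beta^2/p^2\le Cr$.

*The first pass.* By (17) and Markov's inequality, outside a further event of probability $\eta/3$, the loss $\ell_1$ of the first output satisfies

$$
\ell_1\le C\big(r+\Delta_*^2+\beta^2+(p/d)\min(1,r)\big).
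$$

In particular, $\ell_1/p^2\le C(r+\Delta_*^2)$. Every loss is at most $p$, so the theorem is trivial unless $r+\Delta_*^2$ is below a small constant times $p$. In that case, a sufficiently large $p_0$ ensures $\ell_1\le p/2$.

*The second pass.* By (4), the new matrix $Q$ satisfies

$$
\|Q\|_F^2=\frac1{p-\ell_1}\le\frac2p,\qquad\beta^2=\frac{\ell_1}{p(p-\ell_1)}\le C(r+\Delta_*^2).
$$

Now (17) bounds the conditional expected loss by $C(r+\Delta_*^2)$. A final application of Markov's inequality, together with $r\le C\,r_{\mathcal L}(n/\log\kappa)$ from (3), completes the proof. ∎
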